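# Long Orbits Without Symmetry: Boundary Behavior of Interior Point Algorithms in Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

Megiddo and Shub proved that every vector field in a certain class has trajectories passing near all the vertices of the Klee-Minty cube. Their proof depends on two symmetry conditions. This paper proves an exponential bound with no symmetry condition, in discrete as well as continuous time, for a convex quadratic objective in place of a linear one. The algorithms considered are the maps that are continuous up to the boundary, preserve faces, converge to the optimum of each face, decrease the objective, and have no centering, in a local sense. For $n=4L+2$, one strictly convex quadratic program on the nonnegative orthant of $R^n$ is constructed, with data of polynomial size, together with $3(2^L-1)$ well separated boundary points. Every such algorithm has interior orbits that pass arbitrarily close to all these points. The starting points depend on the algorithm, and no bound on their distance from the boundary is claimed. Examples show that the condition on centering cannot be omitted, and that the theorem on the Klee-Minty cube fails without symmetry.

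**1. Introduction.** An interior point algorithm without a centering term can follow the boundary of the feasible region for a long time. Megiddo and Shub [MS] turned this observation into a theorem about a whole class of algorithms for linear programming. They considered vector fields satisfying five conditions: reversibility, independence of the representation, continuity, invariance of faces, and convergence. Their Theorem 3.3 states that any such field has trajectories that pass arbitrarily close to all the vertices of the cube of Klee and Minty [KM].

The first two conditions make each trajectory its own mirror image, and this is what doubles the length in each dimension. The argument is lost if the cube is perturbed, if the algorithm treats the constraints unequally, or if it takes discrete steps. We ask whether long orbits can be forced without symmetry.

On the Klee-Minty cube the conclusion of that theorem fails without symmetry, already in dimension four. Our main result is that exponentially long orbits can be forced once the objective is allowed to be a convex quadratic. We keep the last three conditions and replace the first two by descent and a local sign condition. A single program and a single itinerary then serve for all algorithms at once. As in [MS], the result concerns the shape of orbits that start sufficiently near the boundary. It is not a bound on the number of iterations in terms of the size of the starting point.

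**1.1. *The problem.*** We consider

$$(QP)\qquad \text{Minimize } f(x)\quad\text{subject to } x\geq 0,$$

where $f$ is a quadratic function on $R^n$ with positive definite Hessian. For $x\geq0$ let $Z(x)=\{j: x_j=0\}$. For a set $S$ of indices let $\Phi_S=\{x\geq 0: x_j=0 \text{ for } j\in S\}$, and let $x^*(S)$ be the minimizer of $f$ on the face $\Phi_S$.

A point $x\geq 0$ is *stationary* if $\partial_jf(x)=0$ for all $j\notin Z(x)$, that is, if $x=x^*(Z(x))$. There are at most $2^n$ stationary points. They take the place that vertices have in linear programming. All of them lie in the compact set

$$K=\{x\geq 0: f(x)\leq f(0)\}.$$

**1.2. *The algorithms.*** An algorithm is a map $X:K\to K$, and a flow is represented by its time-one map. Three families of examples should be kept in mind.

(a) The ellipsoid step of Dikin [Di], with $0<\rho<1$. Here $X(x)$ minimizes $f$ over $\{x+\mathrm{Diag}(x)u:\|u\|\leq\rho\}$. This is the quadratic counterpart of the discrete linear rescaling algorithm of [MS, §8].

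(b) The flows $\dot x_j=-x_jh_j(x)\,\partial_jf(x)$, where each $h_j$ is locally Lipschitz and is positive wherever $x_j>0$. The choice $h_j=x_j$ gives linear rescaling, and $h_j=1$ gives the entropic mirror flow.

(c) The updates $X_j(x)=x_j\exp(-\eta\,\partial_jf(x))$ and $X_j(x)=x_j(1-\eta\,\partial_jf(x))^2$, with $\eta>0$ sufficiently small.

The theorem assumes no formula for $X$. The map need not be smooth or invertible, and it may be designed with full knowledge of $f$.

**1.3. *Earlier work.*** Exponential examples for central paths are given in [DNT, ABGJ]. Those of [AGV] apply to every self-concordant barrier. For quadratic objectives, exponential examples are known for the lasso path [MY] and for Wolfe's method [DHR, DM]. The passage of the entropic flow from one stationary point to another is described in [Be, PF]. All these results use the formula of a particular method or the structure of a barrier. The closest earlier result that uses only qualitative conditions is the theorem of [MS].

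Our topological argument adapts the method of covering relations (see [ZG]), using essential families from dimension theory (see [En]). The linear model that motivates it is standard for heteroclinic orbits on the boundary of an orthant (see [Ho]). The doubling by nested scales follows the tradition of [KM]. The new ingredients are a sign pattern that every algorithm in the class must follow, and a quadratic function that sustains this pattern for exponentially many steps.

In §2 we state the conditions on the algorithm. In §3 we define the sign pattern, called a relay, and prove that it is always followed. In §4 we construct a long relay and obtain the main result, Theorem 4.4. Linear objectives are discussed in §5. Appendix A proves a topological lemma, and Appendix B shows what centering can achieve.

**2. Admissible algorithms.** We impose five conditions on $X$.

1. *Continuity.* The map $X$ is continuous on $K$.

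2. *Invariance of faces.* $Z(X(x))=Z(x)$ for every $x\in K$.

3. *Convergence.* For every $x\in K$, the iterates $X^k(x)$ converge to $x^*(Z(x))$.

4. *Descent.* If $x$ is stationary then $X(x)=x$. Otherwise $f(X(x))<f(x)$.

5. *No centering.* If $p\neq0$ is stationary and $\partial_if(p)>0$, then $X_i(x)\leq x_i$ for all $x$ near $p$.

DEFINITION 2.1. An algorithm satisfying conditions 1–5 is *admissible*.

Since $K$ is compact, conditions 1 and 2 imply that along any sequence of points of $K$,

$$x_j\to0\quad\text{if and only if}\quad X_j(x)\to 0. \tag{2.1}$$

PROPOSITION 2.2. *Suppose $X$ satisfies conditions 1, 2 and 4. Suppose also that whenever $p$ is stationary and $\partial_jf(p)<0$, we have $X_j(x)\geq x_j$ near $p$. Then condition 3 holds.*

PROOF. A limit point $z$ of the orbit of $x$ satisfies $f(X(z))=f(z)$, so it is stationary and fixed by $X$. Hence the steps tend to zero. As the stationary points are finite in number, the orbit converges to one of them, say $p$.

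If $\partial_jf(p)<0$ then $p_j=0$. The $j$th coordinate of the orbit is then eventually nondecreasing and tends to zero, so $j\in Z(x)$. Thus $p$ satisfies the optimality conditions on $\Phi_{Z(x)}$. ∎

PROPOSITION 2.3. *The algorithms* (a), (b) *and* (c) *are admissible.*

PROOF. In (a) the minimizer is unique and the ellipsoid depends continuously on $x$, so $X$ is continuous. Conditions 2 and 4 are clear. The optimality conditions give $x_j\partial_jf(X(x))=-\lambda u_j$ with $\lambda\geq0$. Hence $(X_j(x)-x_j)\,\partial_jf(X(x))\leq0$.

In (b), conditions 1, 2 and 4 are immediate. In (c) we have $X_j(x)-x_j=-m_j\partial_jf(x)$, where $0\leq m_j=O(\eta)$ on $K$, and $m_j>0$ when $x_j>0$. This gives the same three conditions for small $\eta$.

In each case, near a stationary point $p$ with $\partial_jf(p)\neq0$, the coordinate $x_j$ can move only against the sign of $\partial_jf(p)$. This gives condition 5 and, by Proposition 2.2, condition 3. ∎

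**3. Admissible algorithms follow relays.**

DEFINITION 3.1. A *relay* is a sequence $p^0,\dots,p^N$ ($N\geq1$) of nonzero stationary points with the following properties.

(i) $Z(p^t)=A_t\cup\{i_t\}$, where $\partial_{i_t}f(p^t)>0$ and $\partial_jf(p^t)<0$ for all $j\in A_t$.

(ii) For $t<N$ there is an index $o_t\in A_t$ such that $A_{t+1}=Z(p^t)\setminus\{o_t\}$.

By (i), $p^t=x^*(A_t)$. The point $p^t$ lies in $\Phi_{A_{t+1}}$ but is not optimal there. Therefore $f(0)>f(p^0)>\dots>f(p^N)$. Also,

$$i_{t+1}\notin Z(p^t), \tag{3.1}$$

since otherwise $p^t$ and $p^{t+1}$ would have the same zero set and would coincide.

The following model motivates the definition, although it is not used in the proof. Call $-\log x_j$ the depth of $x_j$. Suppose that near $p^t$ the depths in $A_t$ decrease at constant rates, while the depth of $i_t$ grows from zero at a constant rate. The orbit leaves when the depth of $o_t$ is exhausted. That depth determines the waiting time, and hence the new depth of $i_t$. Whatever the rates, any positive depths in $A_{t+1}$ can therefore be produced from suitable depths in $A_t$. Control is handed from $o_t$ to $i_t$, and no degree of freedom is lost.

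For a general map we express this control topologically. Let $Y$ be a compact metric space, and let $B=\prod_{j\in A}[a_j,b_j]$ with $a_j<b_j$. A continuous map $g:Y\to R^A$ *crosses* $B$ if every continuous $h:Y\to R^A$ satisfying

$$h_j\leq0\ \text{ where } g_j\leq a_j,\qquad h_j\geq0\ \text{ where } g_j\geq b_j\qquad(j\in A)$$

has a zero. In that case $Y$ is nonempty. The next lemma is proved in Appendix A.

LEMMA 3.2. (i) *The identity map of $B$ crosses $B$.*

(ii) *Let $g$ cross $B$, let $g':Y\to R^A$ be continuous, and let $a_j'<b_j'$. Suppose that for each $j$, $g_j\leq a_j$ implies $g_j'\leq a_j'$, and $g_j\geq b_j$ implies $g_j'\geq b_j'$. Then $g'$ crosses $\prod[a_j',b_j']$.*

(iii) *If $g$ crosses $B$, so does its restriction to $g^{-1}(B)$.*

For the rest of this section, fix a relay, an admissible $X$, and $\epsilon>0$. Neighborhoods and interiors are taken relative to $K$.

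LEMMA 3.3. *There are numbers $c_t<f(p^t)$ and compact neighborhoods $U_t$ of $p^t$, of radius at most $\epsilon$, such that:*

(i) *The only stationary point in $U_t$ is $p^t$. On $U_t$ we have $X_{i_t}(x)\leq x_{i_t}$, and $x_j>0$ for $j\notin Z(p^t)$.*

(ii) *We have $c_t\leq f<f(0)$ on $U_t$, and $f<c_t$ on $U_{t+1}$.*

(iii) *If $x\in U_t$ and $f(X(x))\geq c_t$, then $X(x)\in U_t$.*

PROOF. Choose a closed ball $V_t$ about $p^t$ in $K$, of radius at most $\epsilon$, on which (i) holds. Choose an open neighborhood $V_t'$ of $p^t$ with $X(V_t')\subset V_t$. For small $\zeta>0$, a step from any point of the compact set $V_t\setminus V_t'$ decreases $f$ by more than $2\zeta$. Put

$$c_t=f(p^t)-\zeta,\qquad U_t=\{x\in V_t:|f(x)-f(p^t)|\leq\zeta\}.$$

Then (ii) holds for small $\zeta$. In (iii) the decrease is at most $2\zeta$, so $x\in V_t'$ and $X(x)\in U_t$. ∎

Let $t<N$, and let $x\in K$ be positive with $f(x)>c_0$. The orbit of $x$ converges to the optimum, so it has a last iterate $e=e^t(x)$ with $f(e)\geq c_t$. Denote its index by $k_t(x)$. Since $e^t$ may be discontinuous, we interpolate:

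$$g^t(x)=(1-\lambda)e+\lambda X(e),\qquad\text{where }(1-\lambda)f(e)+\lambda f(X(e))=c_t.$$

The map $g^t$ is continuous. Indeed, $f$ decreases strictly along this part of the orbit, and the formulas for two consecutive indices agree when an iterate has value $c_t$. By (2.1), along any sequence of starting points, $g^t_j\to0$ if and only if $e^t_j\to0$.

Call such a point $x$ *$t$-good* if its orbit meets $U_0,\dots,U_t$. We use this term also for $t=N$. For a $t$-good point with $t<N$, Lemma 3.3(iii) places $e^t(x)$ in the compact set

$$E_t=\{e\in U_t:f(X(e))\leq c_t\}.$$

The face $\Phi_{A_t}$ is invariant and $f\geq f(p^t)>c_t$ on it. Hence

$$E_t\cap\Phi_{A_t}=\varnothing. \tag{3.2}$$

LEMMA 3.4. *Let $t<N$. There is $\delta_t>0$ such that all points of*

$$G_t=\{x: x\text{ is }t\text{-good and }g^t_j(x)\leq\delta_t\text{ for all }j\in A_{t+1}\}$$

*are $(t+1)$-good. If $t+1<N$, then the following hold along any sequence in $G_t$.*

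(i) *If $k_{t+1}-k_t$ is bounded, then for every $j$, $g^t_j\to0$ if and only if $g^{t+1}_j\to0$.*

(ii) *If $k_{t+1}-k_t\to\infty$, then $g^t_j\to0$ for all $j\in A_{t+1}$, and $g^{t+1}_{i_{t+1}}\to0$.*

PROOF. A point of $E_t\cap\Phi_{A_{t+1}}$ has a positive coordinate $o_t$, by (3.2). Its zero set is therefore exactly $A_{t+1}$, and its orbit converges to $p^{t+1}$.

The points whose orbits meet the interior of $U_{t+1}$ form an open set. By compactness, for some $\gamma>0$ this set contains

$$E'=\{e\in E_t:e_j\leq\gamma\text{ for all }j\in A_{t+1}\}.$$

Choose $\delta_t$ so that $e^t(G_t)\subset E'$. This proves the first assertion. Part (i) follows from (2.1).

For (ii), it suffices to treat subsequences along which $e^t$ converges to some $e\in E'$. By continuity, $f\geq c_{t+1}$ on the whole orbit of $e$. This orbit enters $U_{t+1}$, so it stays there and converges to $p^{t+1}$. Thus $p^{t+1}=x^*(Z(e))$. The optimality conditions give $A_{t+1}\subset Z(e)$, which is the first claim of (ii).

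Now let $\gamma'>0$. Some fixed iterate of $e$ lies in the interior of $U_{t+1}$ and has coordinate $i_{t+1}$ below $\gamma'$. Far enough along the sequence, the same holds for the corresponding iterate of $e^t$. By Lemma 3.3, this coordinate does not increase from then until $e^{t+1}$ is reached. This proves the second claim. ∎

COROLLARY 3.5. *Let $t+1<N$. Write $A,i,o$ for $A_{t+1},i_{t+1},o_{t+1}$, and write $g,g'$ for $g^t,g^{t+1}$. The following hold on $G_t$.*

(a) *For every $\delta>0$ there is $\delta'>0$ such that, for $j\in A$, $g_j\geq\delta$ implies $g_j'\geq\delta'$ and $g_i'\geq\delta'$.*

(b) *For all $a,b'>0$ there is $b>0$ such that $g_o\geq a$ and $g_j\leq b$ together imply $g_j'\leq b'$.*

(c) *There is $\delta^*>0$ with the following property. For every $b'>0$ there is $a>0$ such that $g_i'\leq b'$ whenever $g_o\leq a$ and $g_j'\leq\delta^*$ for all $j\in A\setminus\{o\}$.*

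PROOF. By Lemma 3.4(ii), $k_{t+1}-k_t$ is bounded on any set where some $g_j$ with $j\in A$ is bounded away from zero. Also $g_i$ is bounded away from zero, by (3.1) and Lemma 3.3(i). Parts (a) and (b) now follow from Lemma 3.4(i).

By (3.2) for $t+1$, there is $\delta^*>0$ such that $\max_{j\in A}g_j'>\delta^*$ on $G_t$. Suppose (c) fails for this $\delta^*$. Then along some sequence $g_o\to0$, while $g_o'>\delta^*$ and $g_i'>b'$. The last inequality and Lemma 3.4(ii) show that $k_{t+1}-k_t$ is bounded. Lemma 3.4(i) then gives $g_o'\to0$, a contradiction. ∎

THEOREM 3.6. *Let $p^0,\dots,p^N$ be a relay and let $X$ be admissible. For every $\epsilon>0$ there is a positive starting point $x$, with $f(x)<f(0)$, whose orbit passes within $\epsilon$ of $p^0,\dots,p^N$ in this order.*

PROOF. We prove the following statement by induction on $t<N$.

$(H_t)$ There is $\delta>0$ such that for every $b\in(0,\delta)$ there is a compact set of $t$-good points on which $(g^t_j)_{j\in A_{t+1}}$ crosses $[b,\delta]^{A_{t+1}}$.

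By Lemma 3.2(ii), $\delta$ may be decreased, so we always take $\delta\leq\delta_t$.

For $t=0$, increase coordinate $o_0$ of $p^0$ slightly. This gives a point $q$ in the interior of $U_0$, with $f(q)>c_0$ and $Z(q)=A_1$. Its orbit converges to $p^1$. For small $\gamma$, all points of $q+(0,\gamma]^{A_1}$ are therefore $0$-good, and $k_0$ is bounded on them.

Let $j\in A_1$. By (2.1), there is $\delta>0$ such that $x_j=\gamma$ implies $g^0_j\geq\delta$ on this set. Likewise, given $b$, there is $\gamma'\in(0,\gamma)$ such that $x_j=\gamma'$ implies $g^0_j\leq b$. Parts (i) and (ii) of Lemma 3.2, applied to $q+[\gamma',\gamma]^{A_1}$, give $(H_0)$.

Now assume $(H_t)$ with $t+1<N$, and use the notation of Corollary 3.5. Choose $\delta'\leq\delta^*$ by (a). Given $b'\in(0,\delta')$, choose $a<\delta$ by (c), and then $b<a$ by (b). Take the compact set supplied by $(H_t)$ for this $b$. We modify the crossing in three steps.

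First, shrink the interval of coordinate $o$ to $[a,\delta]$, and restrict to the preimage of the resulting box. By Lemma 3.2, $g$ crosses $[a,\delta]\times[b,\delta]^{A\setminus\{o\}}$ on a compact subset of $G_t$ on which $g_o\geq a$.

Second, replace $g_j$ by $g_j'$ for each $j\in A\setminus\{o\}$. By (a), (b) and Lemma 3.2(ii), the new map crosses $[a,\delta]\times[b',\delta']^{A\setminus\{o\}}$. Restrict again to the preimage of the box, so that $g_j'\leq\delta^*$ for these $j$.

Third, replace $g_o$ by $g_i'$. By (a), $g_o\geq\delta$ implies $g_i'\geq\delta'$. By (c), $g_o\leq a$ implies $g_i'\leq b'$. Since $A_{t+2}=(A\setminus\{o\})\cup\{i\}$, this proves $(H_{t+1})$.

Finally, $(H_{N-1})$ and Lemma 3.2(iii) show that $G_{N-1}$ is nonempty. Its points are $N$-good. By descent and Lemma 3.3(ii), their orbits meet $U_0,\dots,U_N$ in this order. ∎

**4. A quadratic function with an exponentially long relay.** Fix $L\geq1$. The variables are arranged in *cells* on levels $0,\dots,L$. Level $0$ has one cell $w$, and each level $l\geq1$ has two cells $u_l$ and $v_l$. Let $m_l$ be the number of cells on level $l$. A cell $C$ has two variables, indexed by $(C,\sigma)$ with $\sigma=\pm1$. Thus $n=4L+2$.

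We describe $f$ through a vector $y$, which will be a scaled negative gradient. Put

$$\theta=(10L)^{-4},\qquad \theta_l=\theta^{l+1},\qquad \pi_l=\theta_0\theta_1\cdots\theta_{l-1}.$$

Define the following affine functions of $y$:

$$y(C)=y_{C,1}+y_{C,-1},\qquad \Delta_l=\sum_{C\text{ on level }l}(y_{C,1}-y_{C,-1}),$$

$$s_l=1+2y(u_{l+1})-2y(v_{l+1})\quad(l<L),\qquad s_L=1,$$

$$\begin{aligned}
r_{u_l}&=m_{l-1}-\tfrac12+\Delta_{l-1}+L\pi_l\,y(w),\\
r_{v_l}&=m_{l-1}-\tfrac12-\Delta_{l-1}-\pi_l\,y(w),\\
r_w&=\tfrac12+\sum_{l=1}^L\big(L\,y(u_l)-y(v_l)\big).
\end{aligned}$$

For each cell $C$, with $l$ its level, we relate $x$ to $y$ by

$$x_{C,\sigma}+y_{C,\sigma}=\tfrac12(1+\sigma s_l)+\tfrac12y_{C,-\sigma}+\theta_lr_C. \tag{4.1}$$

Write this system as $x+y=\beta+Wy$. Every component of $\beta$ is positive. Let $D$ be the diagonal matrix with entries $1$ on level $0$ and $(\theta_1\cdots\theta_l)^{-1}$ on level $l\geq1$. Define

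$$f(x)=\tfrac12(x-\beta)^TD(I-W)^{-1}(x-\beta). \tag{4.2}$$

LEMMA 4.1. *The matrix $D(I-W)^{-1}$ exists and is symmetric and positive definite. The system* (4.1) *is equivalent to $\nabla f(x)=-Dy$.*

PROOF. We check that $DW$ is symmetric. Within a cell, both coefficients equal $\frac12$. A variable $(C,\sigma)$ on level $l-1$ receives, through $s_{l-1}$, the coefficient $\sigma$ from each variable of $u_l$ and $-\sigma$ from each variable of $v_l$. The reverse coefficients, through $\Delta_{l-1}$, are $\theta_l$ times these. The remaining coefficients in the rows of $w$ are $L\theta_0$ from $u_l$ and $-\theta_0$ from $v_l$. Their reverses are $\theta_1\cdots\theta_l$ times these.

It follows that $S=D^{1/2}(I-W)D^{-1/2}$ is symmetric. Its diagonal entries equal $1$. Each row has one entry $-\frac12$, and its other off-diagonal entries have absolute value at most $2\sqrt{\theta_1}=2\theta$. Since $2n\theta<\frac12$, the matrix $S$ is positive definite. So is $D(I-W)^{-1}=D^{1/2}S^{-1}D^{1/2}$. The last claim follows by differentiating (4.2). ∎

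We next describe a counter. A *state* is an integer vector $d=(d_0,\dots,d_L)$ with $0\leq d_l\leq m_l$. Level $l$ is *full* if $d_l=m_l$. A *move* finds the lowest level $l$ with $d_l>0$, decreases $d_l$ by one, and makes level $l-1$ full if $l\geq1$. Start with $d_L=2$ and all other entries zero.

Clearing a full level $l$ above empty levels takes $N_l$ moves, where $N_0=1$ and $N_l=2+2N_{l-1}$. The counter therefore reaches zero after $3\cdot2^L-2$ moves. We use the $3(2^L-1)$ *intermediate* states, which exclude the first and the last. By induction:

(F) After a move on level $l\geq1$, level $l-1$ is the only full level. After a move on level $0$, no level is full.

Call $u_l$ *loaded* if $d_l=2$, call $v_l$ loaded if $d_l\geq1$, and call $w$ loaded if $d_0=1$. Let $a_C$ be $1$ if $C$ is loaded and $0$ otherwise. Each move unloads exactly one cell. Consecutive moves take place on different levels, so they unload different cells.

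Put $\bar s_l=(-1)^{d_{l+1}}$, with $d_{L+1}=0$. This is the value of $s_l$ when $y(C)=a_C$ for all $C$. For $C$ on level $l$, let $\sigma_C=\bar s_l$ if $C$ is loaded, and $\sigma_C=-\bar s_l$ otherwise. Thus $a_C=\frac12(1+\sigma_C\bar s_l)$. The state determines the index set

$$T(d)=\{(C,\sigma_C): C\text{ is a cell}\}.$$

LEMMA 4.2. *A move changes $\sigma_C$ for the cell that it unloads and for no other cell.*

PROOF. Let the move be on level $l$. Then $\bar s_l$ is unchanged, so on this level only the cell being unloaded changes its sign. On level $l-1$, the sign $\bar s_{l-1}$ changes and all cells become loaded, and the two changes cancel. If $l\geq2$, then $d_{l-1}$ goes from $0$ to $2$, so $\bar s_{l-2}$ is unchanged. Nothing else is affected. ∎

LEMMA 4.3. *Let $d$ be an intermediate state, and let $C^*$ be the cell unloaded by the preceding move. Then $f$ has a stationary point $p$ with $Z(p)=T(d)$. Each nonzero coordinate of $p$ is within $0.01$ of $\frac12$ or of $1$. The partial derivative of $f$ at $p$ is positive at the index $(C^*,\sigma_{C^*})$ and negative at all other indices of $T(d)$.*

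PROOF. Let $p$ minimize $f$ on the linear subspace where the coordinates in $T(d)$ vanish. The corresponding $y$ vanishes outside $T(d)$. For $C$ on level $l$, (4.1) becomes

$$y(C)=a_C+\tfrac12\sigma_C(s_l-\bar s_l)+\theta_lr_C, \tag{4.3}$$

$$p_{C,-\sigma_C}=1-\tfrac12y(C)+2\theta_lr_C. \tag{4.4}$$

Let $\xi_l$ be the maximum of $|y(C)-a_C|$ on level $l$. Put $\xi_{L+1}=0$, $\xi=\max\xi_l$, and $M=4L^2$. Regard $r_C$ as an affine function of the numbers $y(C')$. The absolute values of its coefficients, including the constant, sum to at most $M$. Hence (4.3) gives

$$\xi_l\leq2\xi_{l+1}+M(1+\xi)\theta_l.$$

Downward induction yields $\xi_l\leq2M(1+\xi)\theta_l$. It follows that $\xi\leq1$, and then that $\xi_l\leq4M\theta_l$. By (4.4), $p_{C,-\sigma_C}$ is within $6M\theta<0.01$ of $1-\frac12a_C$. So $p$ is stationary, with zero set $T(d)$ and with coordinates as stated.

It remains to show that $y(C)<0$ for $C=C^*$ and $y(C)>0$ otherwise. Loaded cells have $y(C)$ near $1$. For the other cells, define

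$$\begin{aligned}
\bar r_{u_l}&=m_{l-1}-\tfrac12+(-1)^{d_l}d_{l-1},\\
\bar r_{v_l}&=m_{l-1}-\tfrac12-(-1)^{d_l}d_{l-1},\\
\bar r_w&=\tfrac12+\sum_{l=1}^L(La_{u_l}-a_{v_l}).
\end{aligned}$$

These are obtained from $r_C$ by substituting $a_{C'}$ for $y(C')$ and dropping the terms with $\pi_l$. Thus $|r_C-\bar r_C|\leq4M^2\theta+2L\theta$. If $a_C=0$, then (4.3) gives

$$|y(C)/\theta_l-\bar r_C|\leq(4M^2+2L+8M)\theta<\tfrac12.$$

Since $\bar r_C$ is half an odd integer, $y(C)$ has the sign of $\bar r_C$.

Consider a cell $C$ that is not loaded, on a level $l\geq1$. Then $\bar r_C<0$ exactly when level $l-1$ is full and either $C=u_l$ with $d_l=1$, or $C=v_l$ with $d_l=0$. By (F), this happens exactly when $C=C^*$.

Finally, suppose that $w$ is not loaded, so that the preceding move was not on level $1$. If it was on a level $l\geq2$, then $u_{l-1}$ is loaded and $\bar r_w\geq\frac12$. If it was on level $0$, then $C^*=w$, and by (F) no $u_l$ is loaded. Some $v_l$ is loaded because $d\neq0$. Hence $\bar r_w\leq-\frac12$. ∎

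We can now state the main result.

THEOREM 4.4. *Let $L\geq1$ and $n=4L+2$. The function* (4.2) *is a strictly convex quadratic, with rational coefficients of size polynomial in $n$ and with a positive minimizer. It has $3(2^L-1)$ stationary points in $[0,2]^n$, at pairwise distances of at least $0.49$, with the following property. For every admissible algorithm and every $\epsilon>0$, there is a nonempty open set of positive starting points whose orbits pass within $\epsilon$ of all these points, in an order that does not depend on the algorithm.*

PROOF. The minimizer is $\beta$, and the bound on the coefficients is clear from the construction. List the points of Lemma 4.3 in the order of the counter, as $p^0,\dots,p^N$.

By Lemma 4.2, each move removes one index from $T(d)$ and adds one. By Lemma 4.3, the index $i_t$ just added is the only one with a positive partial derivative at $p^t$. The index $o_t$ removed by the next move lies in a different cell, so $o_t\in A_t$. Moreover,

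$$A_{t+1}=Z(p^{t+1})\setminus\{i_{t+1}\}=Z(p^t)\setminus\{o_t\}.$$

The points therefore form a relay. In particular they are distinct, so their zero sets differ, and Lemma 4.3 gives the bound on the distances.

Apply Theorem 3.6 with $\epsilon/2$. Only finitely many iterates are involved, so by continuity all nearby starting points have the required property. ∎

REMARK 4.5. A relay is defined by strict inequalities, so it persists under small perturbations of the coefficients of $f$. Nor is the itinerary forced by a lack of alternatives: at each of its points, $n/2-1$ of the vanishing variables could be increased with profit.

**5. Linear objectives.** Long relays do not exist in nondegenerate linear programs. Suppose a vertex has exactly one worsening edge, the one that leaves facet $i$. It is then the worst vertex of that facet, so there is at most one such vertex for each facet. Our method thus gives no exponential bound for linear programming. We now show that symmetry cannot simply be deleted from the theorem of [MS].

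The Klee-Minty problem is to maximize $x_n$ subject to $\nu x_{j-1}\leq x_j\leq1-\nu x_{j-1}$ for $j=1,\dots,n$, where $x_0=1$ and $0<\nu<\frac12$.

PROPOSITION 5.1. *For $n\geq4$, the Klee-Minty cube carries a real analytic flow with the following properties. All faces are invariant, and $x_n$ increases strictly away from the vertices. Each trajectory in the relative interior of a face runs from the worst vertex of that face to the best. For some $\epsilon>0$, no trajectory passes within $\epsilon$ of all the vertices.*

PROOF. Introduce coordinates $z\in[0,1]^n$ by $x_j=\nu x_{j-1}+z_j(1-2\nu x_{j-1})$. Then $\partial x_n/\partial z_j$ is a positive multiple of $P_j=\prod_{k>j}(1-2z_k)$. Consider

$$\dot z_j=h_jP_j\,z_j(1-z_j),$$

where $h_2=2-z_3$, $h_3=1+z_4$, and all other $h_j$ equal $1$. Invariance and ascent are clear. On a face, the free coordinates converge to $0$ or $1$, by downward induction on $j$. The limit is the best vertex in forward time and the worst in backward time.

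Suppose a sequence of trajectories approaches all the vertices. A subsequence converges to a chain of trajectories joining the vertices in increasing order. Each link joins the worst and best vertices of a face, and these are consecutive in the order, so the face is an edge. The chain is thus the Klee-Minty path. Its first twelve edges have the directions

$$1,2,1,3,1,2,1,4,1,2,1,3.$$

Consider the time between the midpoints of the second and twelfth edges. It tends to infinity, while the part spent outside any fixed neighborhoods of the vertices stays bounded. Passing to a further subsequence, let $\tau_k$ be the limiting fraction of this time spent at the vertex following edge $k$. Then $\tau_k\geq0$ and $\tau_2+\dots+\tau_{11}=1$.

The function $\log(z_j/(1-z_j))$ has derivative $h_jP_j$ and vanishes when $z_j=\frac12$. Integrating between consecutive edges of direction $j$ gives

$$\begin{aligned}
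j=1:&\quad \tau_3=\tau_4,\quad \tau_5=\tau_6,\quad \tau_7=\tau_8,\quad \tau_9=\tau_{10},\\
j=2:&\quad 2(\tau_2+\tau_3)=\tau_4+\tau_5,\quad \tau_6+\tau_7=\tau_8+\tau_9,\\
j=3:&\quad \tau_4+\tau_5+\tau_6+\tau_7=2(\tau_8+\tau_9+\tau_{10}+\tau_{11}).
\end{aligned}$$

These equations imply $\tau_9=\tau_5=2\tau_2+\tau_4$ and $\tau_4=2\tau_5+\tau_8+2\tau_{11}$. Hence all the $\tau_k$ vanish, a contradiction. ∎

**Appendix A. A lemma on crossing boxes.** We prove Lemma 3.2. Part (i) is the Poincaré-Miranda theorem [Mi]: a continuous map $h:B\to R^A$ has a zero if each $h_j$ is nonpositive on the facet $x_j=a_j$ and nonnegative on the facet $x_j=b_j$. For (ii), a map that satisfies the sign conditions for $g'$ also satisfies those for $g$.

For (iii), let $h$ satisfy the sign conditions on $Y'=g^{-1}(B)$. The sets $Y_j^-=\{g_j\leq a_j\}$ and $Y_j^+=\{g_j\geq b_j\}$ are closed and disjoint. By Tietze's theorem, extend $h_j$ to a continuous function $\tilde h_j$ on $Y$. The functions $h_j$ on $Y'$, $\min(\tilde h_j,0)$ on $Y_j^-$, and $\max(\tilde h_j,0)$ on $Y_j^+$ agree where their domains overlap. Extend their union to a continuous $\hat h_j$ on $Y$, and put

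$$H_j=\hat h_j+\max(g_j-b_j,0)-\max(a_j-g_j,0).$$

The map $H$ satisfies the sign conditions on $Y$, so it has a zero. It does not vanish outside $Y'$, and it equals $h$ on $Y'$. ∎

**Appendix B. An algorithm with centering.** Condition 5 cannot be omitted from Theorem 4.4.

PROPOSITION B.1. *For every problem $(QP)$ there are an algorithm satisfying conditions 1–4 and an $\epsilon>0$ such that no orbit passes within $\epsilon$ of more than $n+2$ stationary points.*

PROOF. The function $\psi(x)=\sum_jx_j(\partial_jf(x))^2$ vanishes exactly at the stationary points. Let $X$ be the time-one map of

$$\dot x_j=-x_j\partial_jf(x)+M\min(x_j,\eta\psi(x)),$$

where $M\eta\leq1$. This field is locally Lipschitz and preserves zero sets. Since $|x_j\partial_jf|\leq\sqrt{x_j\psi}$, we have $\|\dot x\|=O(\sqrt\psi)$ on $K$. Hence there is a constant $\Gamma$, depending only on $f$, such that on $K$

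$$|\partial_jf|\leq\Gamma,\qquad \dot\psi\leq\Gamma\psi,\qquad \dot f\leq-(1-\Gamma M\eta)\psi.$$

Take $M=3\Gamma$, and take $\eta>0$ so small that also $\Gamma M\eta\leq\frac12$. Conditions 1, 2 and 4 hold, and condition 3 follows from Proposition 2.2. Where $x_j\leq\eta\psi$ we have $\dot x_j\geq2\Gamma x_j$. Therefore $\min(x_j/\psi,\eta)$ is nondecreasing along every nonconstant trajectory.

Suppose a sequence of trajectories approaches distinct stationary points $q^1,\dots,q^{n+3}$, in this order. Between the visits to $q^k$ and $q^{k+1}$, choose a point at a fixed small distance from $q^k$. Along a subsequence these points converge to a nonstationary point $z^k$, for each $k\leq n+2$. The monotonicity just proved gives $Z(z^{k+1})\subset Z(z^k)$.

The time from the chosen point to the visit to $q^{k+1}$ tends to infinity. By condition 3 and descent,

$$f(z^{k+1})\leq f(q^{k+1})\leq f(x^*(Z(z^k))).$$

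If $Z(z^{k+1})=Z(z^k)$, then $z^{k+1}$ would be stationary. The sets $Z(z^k)$ therefore form a strictly decreasing chain of $n+2$ subsets of $\{1,\dots,n\}$, which is impossible. ∎
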